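\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in,plain]{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\laprop}{\textsc{LaProp}}
\newcommand{\adam}{\textsc{Adam}}
\newcommand{\amsgrad}{\textsc{AMSGrad}}
\newcommand{\rmsprop}{\textsc{RMSProp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{LaProp Revisited: Sharp Regret Bounds\\ Without a Monotone Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regret bound of Ziyin, Wang and Ueda for \laprop\ assumes a decaying momentum, bounded gradients, bounded iterates and a monotone preconditioner, and it diverges as the adaptivity parameter $\nu$ approaches one. We improve it in two ways. For adversarial convex losses, we determine the exact leading constant of the worst-case regret, with decaying or constant momentum, and find that it does not depend on $\nu$. For smooth convex losses with symmetric gradient noise, we remove all four assumptions. The unmodified algorithm then has $O(\sqrt T)$ expected regret for every fixed pair $\mu,\nu\in[0,1)$, with an explicit constant that is independent of the momentum $\mu$ and tight within a factor of two. The noise need not have a mean, and it may depend on the iterate if the loss has a unique minimizer of finite order. Additive noise need not be symmetric: \laprop\ then minimizes a tilted loss at the same rate, and the tilt interpolates between the median and the mean of the noise.
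\end{abstract}

\section{Introduction}
Adaptive optimizers are normally run with a constant momentum $\mu$, a constant adaptivity $\nu$ and no projection. Their regret bounds usually describe a different situation. For \laprop, which normalizes the gradient before averaging it, Ziyin, Wang and Ueda \cite{laprop} proved an $O(\sqrt T)$ bound for all $\mu,\nu\in[0,1)$. Their theorem requires the momentum to vanish geometrically, the gradients and iterates to stay bounded, and the effective step size of every coordinate to be nonincreasing. The last condition concerns the trajectory, and a single small gradient can violate it.

In this paper, we ask what the regret really is under these assumptions, and when the $\sqrt T$ rate survives without them. There are three contributions: (1) for adversarial losses, we give a finite-time bound with no inverse power of $1-\nu$, and we find the exact asymptotic worst case; (2) we show that the mean update of \laprop\ is strictly increasing in the true gradient, however skewed the noise is, which identifies the point that the algorithm seeks; (3) for smooth stochastic problems, we prove $O(\sqrt T)$ regret with no assumption on the trajectory and no strong convexity.

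Section~\ref{sec:frame} recalls the algorithm and the earlier results, and section~\ref{sec:interp} introduces the mean update. The theorems are stated in section~\ref{sec:theory} and applied to several noise models in section~\ref{sec:examples}. All proofs are in the appendix.

\section{Conceptual Framework}\label{sec:frame}
\subsection{\laprop}
Given gradients $g_t\in\R^d$ and $m_0=n_0=0$, \laprop\ computes, coordinate by coordinate,
\begin{equation}\label{eq:alg}
\begin{gathered}
n_t=\nu n_{t-1}+(1-\nu)g_t^2,\qquad s_t=\sqrt{\frac{n_t}{1-\nu^t}},\qquad u_t=\frac{g_t}{s_t+\epsilon},\\
m_t=\mu_tm_{t-1}+(1-\mu_t)u_t,\qquad \theta_{t+1}=\theta_t-\frac{\lambda_t m_t}{1-\mu^t},
\end{gathered}
\end{equation}
with $0/0=0$. Throughout, $\lambda_t=\lambda/\sqrt t$ and $\mu_t=\mu\zeta^{t-1}$, where $\lambda>0$, $\mu,\nu\in[0,1)$ and $\zeta\in(0,1]$. Constant momentum is the case $\zeta=1$, and we write $\mu_\infty=\lim_t\mu_t$. As noted in Ref.~\cite{laprop}, every coordinate of $u_t$ and $m_t$ is bounded by $B:=(1-\nu)^{-1/2}$.

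Put $H_t=s_t/\lambda_t$ and $H_0=0$. Theorem~1 of Ref.~\cite{laprop} treats convex losses with $\epsilon=0$ and $\zeta<1$. It assumes that $H_t$ is nondecreasing and that\footnote{The distance bound is stated there for pairs of iterates and is used in the form given here. Our lower-bound examples satisfy both forms.}
\begin{equation}\label{eq:bounded}
\|g_t\|_\infty\le G,\qquad \|\theta_t-\theta^*\|_\infty\le D\qquad(t\le T).
\end{equation}
It bounds the regret $R(T)=\sum_{t\le T}(\ell_t(\theta_t)-\ell_t(\theta^*))$ by
\begin{equation}\label{eq:old}
\frac{D^2\sqrt T}{2\lambda(1-\mu)}\sum_{i=1}^d s_{T,i}+\frac{\mu dD^2G}{2\lambda(1-\mu)(1-\zeta)^2}+\frac{\lambda\sqrt{1+\ln T}}{(1-\mu)(1-\nu)^{3/2}}\sum_{i=1}^d\|g_{1:T,i}\|_2,
\end{equation}
where the last term may be replaced by $\frac{2\lambda dG\sqrt T}{(1-\mu)(1-\nu)}$. Monotonicity of $H_t$ forces $g_t^2\ge(1-O(1/t))s_{t-1}^2$ in every round and every coordinate, which one cannot expect of noisy gradients.

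\subsection{Earlier Results on the Adaptive Gradient Family}
The proof of Equation~\ref{eq:old} follows Refs.~\cite{adam,reddi}. Constant momentum was later handled for \amsgrad\ in Ref.~\cite{alacaoglu}, under $\mu^2<\nu$ and with a factor $(1-\nu)^{-1/2}$. Our adversarial bound shares its idea of summing the momentum by parts. Ref.~\cite{tao} treats an adaptive heavy-ball method with constant momentum and a time-dependent $\nu$. For constant $\nu$, monotonicity cannot simply be dropped: projected \adam\ and \rmsprop\ can have linear regret, even on i.i.d.\ losses \cite{reddi,heilman}. The usual remedies send $\nu$ to one \cite{mukkamala} or change the algorithm \cite{reddi,adopt}.

The work closest to our stochastic result is Ref.~\cite{symmetry}, which builds on the mean vector field of \adam\ introduced in Ref.~\cite{field}. For a strongly convex quadratic with two-point data and $\mu^2<\nu$, it shows that \adam\ finds the minimizer for all batch sizes exactly when the data are symmetric. Its proof uses monotonicity of the field for symmetric data. For general strongly convex losses, it assumes bounded iterates and has an error floor. Ref.~\cite{rmsprop} gives finite-time bounds for stopped \rmsprop\ under a Polyak--\L ojasiewicz inequality and bounded gradients, with a floor of order $(1-\nu)^2$. Symmetry is also known to help memoryless methods such as signed and clipped SGD \cite{sign,jakovetic,armacki}, whose guarantees concern gradient norms or strongly convex losses. These results do not give $O(\sqrt T)$ regret at fixed $\nu$ on losses that are merely smooth and convex.

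\section{Interpolation Between the Median and the Mean}\label{sec:interp}
\subsection{The Mean Update of \laprop}
Consider one coordinate whose true gradient is frozen at $a$. Let $X_0,X_1,\dots$ be independent copies of its noise $X$, listed backwards in time, and let $w_k=(1-\nu)\nu^k$. The stationary update has mean
\begin{equation}\label{eq:phi}
\phi(a)=\E\,\frac{a+X_0}{S(a)+\epsilon},\qquad S(a)^2=\sum_{k\ge0}w_k(a+X_k)^2 .
\end{equation}
Momentum acts after the normalization, so $\mu$ does not appear. Proposition~\ref{prop:mono} shows that $\phi$ has exactly one zero. We call the number $c_\nu(X)$ with $\phi(-c_\nu(X))=0$ the \emph{$\nu$-center} of $X$. It commutes with translations and vanishes if $X$ is symmetric about zero.

At $\nu=\epsilon=0$, the equation $\phi(-c)=0$ describes a median. If $X$ has a finite positive variance and $\nu\to1$, then $S(a)^2\to\E(a+X)^2$ in probability. The ratio in Equation~\ref{eq:phi} has second moment at most one (Equation~\ref{eq:swap}), so $\phi(a)$ tends to a positive multiple of $a+\E X$, and $c_\nu(X)\to\E X$. The interpolation between signed and adaptive methods described in Ref.~\cite{laprop} is thus an interpolation between two notions of location.

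When $c_\nu(X)=0$, the regret is governed by the slope and the long-run variance
\begin{equation}\label{eq:ks}
\kappa=\phi'(0),\qquad \sigma^2=\lim_{n\to\infty}\frac1n\,\E\bigg(\sum_{j=1}^n\frac{X_j}{(\sum_kw_kX_{j+k}^2)^{1/2}+\epsilon}\bigg)^2 .
\end{equation}
The limit is shown to exist in appendix~\ref{app:sto}.

\subsection{The Mean Update of \adam}
The corresponding function for \adam\ can have several zeros. At $\nu=0$ it equals
\[
(1-\mu)\,\E\frac{a+X}{|a+X|+\epsilon}+\mu\,(a+\E X)\,\E\frac1{|a+X|+\epsilon}.
\]
Take $\mu=0.1$, and let $X$ equal $0,1,20$ with probabilities $0.8,0.1,0.1$. As $\epsilon\to0$, the value at $a=-1$ tends to $+\infty$, and the value at $a=-1/2$ tends to about $-0.25$. The limits at $\pm\infty$ are $\pm1$, so there are at least three zeros for small $\epsilon$. \laprop\ avoids this because it separates momentum from adaptivity.

\section{Mathematical Properties and Convergence Analysis}\label{sec:theory}
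We begin with two properties of the mean update.

\begin{proposition}\label{prop:mono}
Monotonicity of the mean update. Let $\E|X|^p<\infty$ for some $p>0$. Assume that $\epsilon>0$, or that $\nu>0$ and $X$ has a bounded density. Put $\varrho=\epsilon+\min_aS(a)$. Then $\phi(\pm\infty)=\pm1$ and
\[
\phi'(a)\ge\frac13\,\E\frac{\varrho^2}{(S(a)+\epsilon)^3}>0\qquad\text{for all }a\in\R .
\]
\end{proposition}

\begin{proposition}\label{prop:const}
Bound for the noise constant. Suppose in addition that $X$ is symmetric about zero, with finite variance $\varsigma^2$. Then $\sigma^2/\kappa\le\varsigma/\nu$ for $\nu>0$. If $X$ is Gaussian, then $\sigma^2/\kappa\le\pi\varsigma/2$ for every $\nu$.
\end{proposition}

We now turn to the regret, first in the setting of Ref.~\cite{laprop}. Write $\ln_+x=\max\{0,\ln x\}$.

\begin{theorem}\label{thm:adv}
(Exact worst-case regret) Let the losses $\ell_t$ be convex, let $g_t\in\partial\ell_t(\theta_t)$ and $\epsilon=0$, and assume Equation~\ref{eq:bounded}.

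(a) There is an absolute constant $C$ such that, for every $T$,
\[
R(T)\le CD^2\sum_{i=1}^d\sum_{t=1}^T(H_{t,i}-H_{t-1,i})_++\frac{C\lambda}{1-\mu}\sum_{i=1}^d\min\Big\{G\sqrt T,\ \sqrt{1+\ln_+((1-\nu)T)}\,\|g_{1:T,i}\|_2\Big\}.
\]

(b) Fix $d,G,D$ and the hyperparameters. The supremum of $R(T)$ over all such instances with nondecreasing $H_t$ equals
\[
dG\left(\frac{D^2}{2\lambda}+\lambda\,\frac{1+\mu_\infty}{1-\mu_\infty}+o(1)\right)\sqrt T\qquad(T\to\infty).
\]
\end{theorem}

For monotone $H_t$, the double sum in (a) is $\sqrt T\sum_is_{T,i}/\lambda$. Part (a) therefore implies Equation~\ref{eq:old} up to an absolute constant. It also removes the factor $(1-\mu)^{-1}$ from the first term, the whole second term, and the factor $(1-\nu)^{-3/2}$ from the third. At $\mu=0.9$ and $\nu=0.999$, the coefficient of $\lambda dG\sqrt T$ in Ref.~\cite{laprop} is $20000$. By (b), its true value is $1$ for the schedule used there and $19$ for constant momentum.

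Our main result makes no assumption on the trajectory. Let $\theta_1$ be any fixed point, and let
\[
g_t=\nabla\ell(\theta_t)+\xi_t(\theta_t),\qquad R(T)=\sum_{t=1}^T\big(\ell(\theta_t)-\min\ell\big),
\]
where $\xi_t:\R^d\to\R^d$ are i.i.d.\ random $C^2$ maps, whose coordinates may be dependent. We assume the following.
\begin{itemize}
\item[(A1)] $\ell$ is convex, $\nabla\ell$ is $L$-Lipschitz, and the set $\Theta^*$ of minimizers is nonempty and bounded.
\item[(A2)] $\E\sup_\theta\|\xi_t(\theta)\|^p<\infty$ for some $p>0$, and $\sup_\theta(\|\nabla\xi_t\|+\|\nabla^2\xi_t\|)$ has all moments.
\item[(A3)] Either $\epsilon>0$, or else $\nu>0$ and $\xi_{t,i}(\theta)=\varsigma_i(\theta)X_{t,i}$, where $\varsigma_i$ is deterministic, $\inf\varsigma_i>0$, and $X_{t,i}$ has a bounded density.
\item[(A4)] $c_\nu(\xi_{t,i}(\theta))=0$ for all $i$ and $\theta$. This holds if each $\xi_{t,i}(\theta)$ is symmetric about zero.
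\end{itemize}

\begin{theorem}\label{thm:sto}
(Regret without trajectory assumptions) Assume (A1)--(A4). For all $\lambda>0$, $\mu,\nu\in[0,1)$ and $\zeta\in(0,1]$, we have $\dist(\theta_t,\Theta^*)\to0$ almost surely. Suppose also that
\begin{itemize}
\item[(i)] the noise is additive, that is, $\xi_t$ does not depend on $\theta$; or
\item[(ii)] $\Theta^*=\{\theta^*\}$ and $\ell(\theta)-\ell(\theta^*)\ge c\|\theta-\theta^*\|^r$ near $\theta^*$, for some $c>0$ and $2\le r<\infty$.
\end{itemize}
Let $\kappa_i,\sigma_i^2$ be given by Equation~\ref{eq:ks} for $X=\xi_{1,i}(\theta^*)$, where $\theta^*\in\Theta^*$. Then
\begin{equation}\label{eq:main}
\E R(T)\le(\lambda\Lambda+o(1))\sqrt T,\qquad \Lambda:=\sum_{i=1}^d\frac{\sigma_i^2}{\kappa_i}.
\end{equation}
If the minimizer is unique, the linearized regret satisfies the equality
\begin{equation}\label{eq:lin}
\E\sum_{t=1}^T\langle\nabla\ell(\theta_t),\theta_t-\theta^*\rangle=(\lambda\Lambda+o(1))\sqrt T .
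\end{equation}
If moreover $\ell$ is $C^2$ near $\theta^*$ and $\nabla^2\ell(\theta^*)$ is positive definite, then $\E R(T)=(\frac12\lambda\Lambda+o(1))\sqrt T$.
\end{theorem}

The last statement shows that the constant in Equation~\ref{eq:main} is tight within a factor of two. This constant depends only on $\lambda$, $\nu$, $\epsilon$ and the noise at the optimum. Constant momentum thus has a cost against an adversary but none at leading order here. Condition (ii) holds for strongly convex losses. By \L ojasiewicz's inequality, it also holds for every real-analytic loss satisfying (A1).

\section{Examples}\label{sec:examples}
\subsection{Symmetric Noise}
In the setting of Theorem~\ref{thm:sto}, let the noise be symmetric, with standard deviations $\varsigma_i$ at the optimum, and let $\nu>0$. Proposition~\ref{prop:const} gives
\[
\E R(T)\le\Big(\frac\lambda\nu\sum_{i=1}^d\varsigma_i+o(1)\Big)\sqrt T .
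\]
Unlike Equation~\ref{eq:old}, this bound improves as $\nu\to1$. The factor $1/\nu$ is needed: for $X=\pm\varsigma$, Equation~\ref{eq:symm} gives $\sigma^2/\kappa=\varsigma^2/(\nu\varsigma+\epsilon)$.

For Gaussian noise, $1/\nu$ can be replaced by $\pi/2$. With $\epsilon>0$ and condition (ii), this covers $\xi_t(\theta)=\Sigma(\theta)X_t$, where $X_t$ is standard normal and the matrix $\Sigma$ is bounded together with its first two derivatives. Additive Cauchy noise has no mean, but it satisfies (A2)--(A4) and still gives $O(\sqrt T)$ regret.

\subsection{Skewed Additive Noise}
Let the noise be additive and satisfy only (A2) and (A3). Let $c_\nu\in\R^d$ be its vector of $\nu$-centers, and let $\ell$ satisfy (A1) and grow superlinearly. The same gradients arise from the loss $\ell+\langle c_\nu,\cdot\rangle$ with noise $\xi_t-c_\nu$, and Theorem~\ref{thm:sto} applies to this pair. Hence \laprop\ has $O(\sqrt T)$ expected regret on the tilted loss, and $\nabla\ell(\theta_t)\to-c_\nu$ almost surely. Since $\ell-\min\ell\ge\|\nabla\ell\|^2/(2L)$, the regret on $\ell$ itself obeys a dichotomy:
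\[
c_\nu=0\ \Longrightarrow\ \E R(T)=O(\sqrt T),\qquad c_\nu\ne0\ \Longrightarrow\ \liminf_{T\to\infty}\frac{R(T)}T\ge\frac{\|c_\nu\|^2}{2L}\quad\text{a.s.}
\]
In this model, (A4) is necessary and sufficient for sublinear regret.

\section{Conclusion}
We have determined the worst-case regret of \laprop\ under its original assumptions, and proved the $\sqrt T$ rate without them for smooth losses with $\nu$-centered noise. Theorem~\ref{thm:sto} is asymptotic, and its $o(1)$ terms depend on the problem and on all hyperparameters. For state-dependent noise without condition (ii), we prove convergence but leave the $\sqrt T$ rate open.

\appendix
\section{Mathematical Proofs}
Products and quotients of vectors are taken coordinatewise. With $\tau_t=\mu_t/(1-\mu_t)$, the momentum update reads
\begin{equation}\label{eq:mom}
u_t=m_t+\tau_t(m_t-m_{t-1}).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mono}}
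For a sequence $Y=(Y_k)_{k\ge0}$, put $\|Y\|_w^2=\sum_kw_kY_k^2$ and $\Psi(Y)=Y_0/(\|Y\|_w+\epsilon)$. Since $|Y_0|\le B\|Y\|_w$, differentiation gives
\begin{equation}\label{eq:der}
\|\nabla^k\Psi(Y)\|\le C(\|Y\|_w+\epsilon)^{-k}\qquad(k=0,1,2,\ \|Y\|_w>0),
\end{equation}
where $C$ depends only on $\nu$. If $\epsilon>0$, then $\Psi$ is also $C^1$ at the origin. Let $\varrho_0=\epsilon+\min\{\|Y\|_w,\|Y'\|_w\}$. Use the mean value theorem if $\|Y-Y'\|_w\le\varrho_0/2$ and the triangle inequality otherwise. This gives
\begin{equation}\label{eq:lip}
\|\nabla^k\Psi(Y)-\nabla^k\Psi(Y')\|\le C\varrho_0^{-k}\min\{1,\|Y-Y'\|_w/\varrho_0\}\qquad(k=0,1).
\end{equation}

We may assume $p\le1$. Then $\E S(a)^p\le\sum_kw_k^{p/2}\,\E|a+X|^p<\infty$, so $S(a)$ is finite. Also, $1/\varrho$ has all moments. This is clear if $\epsilon>0$. Otherwise, $\varrho\ge\frac12\sqrt{w_k}|X_k-X_0|$ for every $k$, and conditioning on $X_0$ gives $\Pr(\varrho\le x)\le C_nx^n$ for every $n$. (Inverse moments are also used to treat $\epsilon=0$ in Ref.~\cite{rmsprop}.)

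Dominated convergence now gives $\phi(\pm\infty)=\pm1$ and permits differentiation under the expectation. Put $Y_k=a+X_k$, $S=S(a)$, $\bar Y=\sum_kw_kY_k$ and $\psi(S)=S^{-1}(S+\epsilon)^{-2}$, and read $0\cdot\psi(0)$ as $0$. Then
\begin{equation}\label{eq:phiprime}
\phi'(a)=\E\Big[\frac1{S+\epsilon}-Y_0\bar Y\psi(S)\Big].
\end{equation}

We claim that every nonincreasing function $f\ge0$ satisfies
\begin{equation}\label{eq:swap}
\E[Y_0^2f(S)]\le\E[S^2f(S)].
\end{equation}
By monotone convergence, we may take $f$ bounded with bounded support. Let $S'$ be the value of $S$ after exchanging $Y_0$ and $Y_k$. Since $S^2-S'^2=(w_0-w_k)(Y_0^2-Y_k^2)$ and $w_0\ge w_k$,
\[
Y_0^2f(S)+Y_k^2f(S')\le Y_0^2f(S')+Y_k^2f(S).
\]
The exchange preserves the joint law, so $\E[Y_0^2f(S)]\le\E[Y_k^2f(S)]$. Multiplying by $w_k$ and summing proves the claim.

Insert $Y_0\bar Y\le(Y_0^2+\bar Y^2)/2$ into Equation~\ref{eq:phiprime}, and apply the claim with $f=\psi$. As $S^2-\bar Y^2=(\varrho-\epsilon)^2$, we obtain
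\[
\phi'(a)\ge\E\Big[\frac{\epsilon}{(S+\epsilon)^2}+\frac{S^2-\bar Y^2}2\psi(S)\Big]\ge\E\frac{\epsilon^2+(\varrho-\epsilon)^2/2}{(S+\epsilon)^3}\ge\frac13\E\frac{\varrho^2}{(S+\epsilon)^3}.
\]
This proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:const}}
Assume $\varsigma>0$, as the other case is trivial, and put $S=S(0)$. Changing the sign of one $X_k$ preserves the joint law and all denominators. The cross terms in Equations~\ref{eq:ks} and~\ref{eq:phiprime} therefore vanish, leaving
\begin{equation}\label{eq:symm}
\sigma^2=\E\frac{X_0^2}{(S+\epsilon)^2},\qquad\kappa=\E\Big[\frac1{S+\epsilon}-(1-\nu)X_0^2\psi(S)\Big].
\end{equation}
Equation~\ref{eq:swap}, Jensen's inequality and $\E S\le\varsigma$ give
\[
\sigma^2\le\E\frac{S}{S+\epsilon}\le\frac\varsigma{\varsigma+\epsilon},\qquad\kappa\ge\E\frac\nu{S+\epsilon}\ge\frac\nu{\varsigma+\epsilon},
\]
which proves the first bound. The integrand for $\kappa$ in Equation~\ref{eq:symm} is $\partial\Psi/\partial X_0$. For Gaussian noise, integration by parts and the Cauchy--Schwarz inequality give
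\[
\kappa=\frac1{\varsigma^2}\E\frac{X_0^2}{S+\epsilon}\ge\frac{(\E|X_0|)^2}{\varsigma^2(\varsigma+\epsilon)}=\frac2{\pi(\varsigma+\epsilon)},
\]
which proves the second.\qed

\subsection{Proof of Theorem~\ref{thm:adv}}
By convexity, it suffices for the upper bounds to estimate $\sum_tg_tx_t$ in one coordinate, where $x_t=\theta_t-\theta^*$. Put $v_t=\lambda_tu_t$, so that $g_t=H_tv_t$ and
\[
\sum_{t\le T}g_tx_t=\int_0^\infty\sum_{t\le T:\,H_t>h}v_tx_t\,dh .
\]
The set $\{t\le T:H_t>h\}$ consists of $\#\{t\le T:H_{t-1}\le h<H_t\}$ maximal intervals. Hence, if $\sum_Iv_tx_t\le A_1+A_2\sum_Iv_t^2$ for every interval $I$, then
\begin{equation}\label{eq:layer}
\sum_{t\le T}g_tx_t\le A_1\sum_{t\le T}(H_t-H_{t-1})_++A_2Q,\qquad Q:=\sum_{t\le T}\lambda_t\frac{g_t^2}{s_t}.
\end{equation}
We repeatedly use Abel's inequality in the following form. If all interval sums of a sequence are at most $K$ in absolute value, then after multiplication by monotone weights in $[0,K']$ they are at most $KK'$.

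\paragraph{An identity on intervals.}
Define $\delta_t=x_t-x_{t+1}$ and
\[
p_t=(1+\tau_t)\lambda_tm_t,\quad \rho_t=\frac{\tau_{t+1}\lambda_{t+1}}{(1+\tau_t)\lambda_t}\le\mu_t,\quad h_t=\tau_t-\tau_{t+1}\frac{\lambda_{t+1}}{\lambda_t},\quad f_t=(1-\mu^t)(1+h_t).
\]
Equations~\ref{eq:alg} and~\ref{eq:mom} give
\begin{equation}\label{eq:p}
p_{t+1}=\rho_tp_t+v_{t+1},\qquad(1-\rho_t)p_t=f_t\delta_t .
\end{equation}
The sequence $\tau_t=\sum_{j\ge1}\mu_t^j$ is convex and nonincreasing. Thus $h_t=(\tau_t-\tau_{t+1})+\tau_{t+1}(1-\sqrt{t/(t+1)})$ is nonincreasing, and $0\le h_t\le\tau_1/t$. Applying Abel's inequality twice, we get for $k<n\le T$
\begin{equation}\label{eq:abel}
\Big|\sum_{t=k}^{n-1}f_t\delta_t\Big|\le2(1+h_k)D,\qquad\sum_{t=k}^{n-1}f_t(x_t^2-x_{t+1}^2)\le(1+h_k)D^2 .
\end{equation}
Multiply $v_{t+1}=p_{t+1}-p_t+f_t\delta_t$ by $x_{t+1}$ and sum, using $2\delta_tx_{t+1}=x_t^2-x_{t+1}^2-\delta_t^2$:
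\begin{equation}\label{eq:id}
\sum_{t=k+1}^nv_tx_t=p_nx_n-p_kx_k+\frac12\sum_{t=k}^{n-1}f_t(x_t^2-x_{t+1}^2)+\sum_{t=k}^{n-1}\frac{1+\rho_t}{2f_t}(1-\rho_t)p_t^2 .
\end{equation}
Convexity of the square gives $p_{t+1}^2\le\rho_tp_t^2+v_{t+1}^2/(1-\rho_t)$, so
\begin{equation}\label{eq:energy}
p_n^2+\sum_{t=k}^{n-1}(1-\rho_t)p_t^2\le p_k^2+\frac1{1-\mu_k}\sum_{t=k+1}^nv_t^2 .
\end{equation}

\paragraph{Part (a).}
Let $J=\lceil1/(1-\mu)\rceil$, $I=[j,n]$ and $\mathcal E=(J\sum_Iv_t^2)^{1/2}$. Any $J$ of the numbers $|v_t|$, $t\in I$, sum to at most $\mathcal E$. If $|I|<2J$, then $\sum_Iv_tx_t\le2D\mathcal E$. Otherwise, put $k=j+J-1\ge J$. The terms up to $k$ contribute at most $D\mathcal E$, and for $t\ge k$ we have $h_t\le1$ and $f_t\ge1/2$.

We bound the inherited momentum $p_k$ by the distance it makes the iterate travel. Put $\pi_t=\prod_{l=t}^{k+J-1}\rho_l\in[0,1]$. Equation~\ref{eq:p} expresses $p_{k+J}$ in two ways:
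\[
\pi_kp_k+\sum_{t=k+1}^{k+J}\pi_tv_t=p_k-\sum_{t=k}^{k+J-1}f_t\delta_t+\sum_{t=k+1}^{k+J}v_t .
\]
Since $\pi_k\le\mu^J<1/2$, we get $|p_k|\le2(4D+\mathcal E)$. Equations~\ref{eq:abel}--\ref{eq:energy} now give $\sum_Iv_tx_t\le C(D^2+\mathcal E^2)$ with $C$ absolute. So Equation~\ref{eq:layer} holds with $A_1=CD^2$ and $A_2=CJ$.

To bound $Q$, let $N_t=(1-\nu^t)/(1-\nu)$ and $S_t=N_ts_t^2=\nu S_{t-1}+g_t^2$. The weights $\omega_t=\sqrt{N_t/t}$ are nonincreasing with $\omega_1=1$, and we set $\omega_{T+1}=0$. Then
\[
Q=\lambda\sum_{t\le T}\omega_t\frac{g_t^2}{\sqrt{S_t}}\le2\lambda\sum_{t\le T}\omega_t\big(\sqrt{S_t}-\sqrt{\nu S_{t-1}}\big)=2\lambda\sum_{t\le T}(\omega_t-\sqrt\nu\,\omega_{t+1})\sqrt{S_t}.
\]
The last coefficients are nonnegative, so we may replace each $S_t$ by its upper bound $G^2N_t$. Since $\nu N_{t-1}=N_t-1$, this gives $Q\le2\lambda G\sum_t\omega_t/\sqrt{N_t}\le4\lambda G\sqrt T$.

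The same coefficients are at most $(\omega_t-\omega_{t+1})+(1-\nu)\omega_t$. Both $\max_tS_t$ and $(1-\nu)\sum_tS_t$ are at most $\|g_{1:T}\|_2^2$, and
\[
(1-\nu)\sum_{t\le T}\omega_t^2\le\sum_{t\le T}\min\{1-\nu,1/t\}\le1+\ln_+((1-\nu)T).
\]
The Cauchy--Schwarz inequality yields $Q\le4\lambda\sqrt{1+\ln_+((1-\nu)T)}\,\|g_{1:T}\|_2$, which proves (a).

\paragraph{Part (b), upper bound.}
With $s_0=0$, the identity $g_t^2=s_t^2+(N_t-1)(s_t^2-s_{t-1}^2)$ gives $g_t^2/s_t\le s_t+2(N_t-1)(s_t-s_{t-1})$. Two uses of Abel's inequality show that $Q\le2\lambda G\sqrt T+2\lambda G/(1-\nu)$.

Discard the first $k_0$ rounds, at a cost of $k_0GD$. We have $|p_t|\le JB\lambda_t$. By Equations~\ref{eq:abel}--\ref{eq:energy}, the remaining intervals admit constants satisfying
\[
A_1\to\frac{D^2}2,\qquad A_2\to\frac{1+\mu_\infty}{2(1-\mu_\infty)}\qquad(k_0\to\infty),
\]
uniformly over instances. Apply Equation~\ref{eq:layer} to these rounds and use $H_T\le G\sqrt T/\lambda$. Letting $T\to\infty$ and then $k_0\to\infty$ proves the upper bound.

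\paragraph{Part (b), lower bound.}
We give an example with $d=1$; adding $d$ copies gives the general case. Fix $0<\eta<D/5$ and an integer $P\ge1$. Take $\theta^*=0$ and $\theta_1=D-2\eta$, and use three phases:
\begin{enumerate}
\item $\ell_t=0$ for $t\le t_0$.
\item $\ell_t(\theta)=G\bar u_t\theta$ for a whole number of periods, where $\bar u_t$ repeats $P$ values $+1$ followed by $P$ values $-1$.
\item $\ell_t(\theta)=G|\theta|$ for the last $(D-4\eta)\sqrt T/\lambda+O(1)$ rounds, with subgradient $G$ at $0$.
\end{enumerate}
The point $0$ minimizes the total loss. For $t>t_0$ we have $s_t^2=G^2(1-\nu^{t-t_0})/(1-\nu^t)$. Thus $H_t$ is nondecreasing and $|u_t|=1+O(\nu^{t-t_0})$.

In phase 2, the interval sums of $u_t$ are bounded independently of $t_0$ and $T$. By Equation~\ref{eq:mom} and Abel's inequality, so are those of $m_t$. As $\lambda_t/(1-\mu^t)$ decreases to zero, a large fixed $t_0$ ensures $|\theta_t-\theta_1|\le\eta$ throughout this phase.

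Let $\bar m_t$ be the periodic solution of $\bar m_t=\mu_\infty\bar m_{t-1}+(1-\mu_\infty)\bar u_t$. By contraction, $m_t-\bar m_t\to0$. Let $\bar x_t$ be a periodic sequence with $\bar x_{t+1}=\bar x_t-\bar m_t$. The slopes sum to zero over a period, so a period starting at time $t$ contributes $G\lambda_t(\sum\bar u_j\bar x_j+o(1))$ to the regret. Summation by parts over the period gives
\[
\sum\bar u_j\bar x_j=\Big(\frac12+\frac{\mu_\infty}{1-\mu_\infty}\Big)\sum\bar m_j^2 .
\]
The average $a_P$ of $\bar m_j^2$ tends to $1$ as $P\to\infty$. Phase 2 contributes $(a_P\lambda G\frac{1+\mu_\infty}{1-\mu_\infty}+o(1))\sqrt T$ in total.

After $j$ rounds of phase 3, the iterate has decreased by $j\lambda/\sqrt T+o(1)$, uniformly in $j$, as long as it is positive. It therefore stays in $(0,D)$, and this phase contributes at least $(G(D-4\eta)^2/(2\lambda)-o(1))\sqrt T$. Let $T\to\infty$, and then $P\to\infty$ and $\eta\to0$.\qed

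\subsection{Proof of Theorem~\ref{thm:sto}}\label{app:sto}
Assume $\min\ell=0$ and $p\le1$. Extend $(\xi_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and let $\mathcal F_t=\sigma(\xi_j:j\le t)$. Constants $c,C$ may now depend on the problem and the hyperparameters. We write $Y_t=\cO(a_t)$ if $\|Y_t\|_{L^q}\le C_qa_t$ for every finite $q$. Since $m_t$ is bounded, we always have
\begin{equation}\label{eq:move}
\|\theta_t\|\le C\sqrt t,\qquad\|\theta_t-\theta_{t-k}\|\le Ck\lambda_t\quad(0\le k<t).
\end{equation}

\paragraph{Step 1: removing the memory.}
We use the Poisson-equation method of stochastic approximation \cite{bmp}. Fix a coordinate $i$. For $z=(a,\theta)\in\R\times\R^d$, put
\[
Y_t(z)=(a+\xi_{t-k,i}(\theta))_{k\ge0},\qquad U_t(z)=\Psi(Y_t(z)),\qquad\phi_i(z)=\E U_t(z).
\]
Introduce the stationary variables
\begin{gather*}
A_t=\big\|(\sup\nolimits_\theta\|\xi_{t-k}\|)_k\big\|_w,\qquad K_t=1+\big\|(\sup\nolimits_\theta(\|\nabla\xi_{t-k}\|+\|\nabla^2\xi_{t-k}\|))_k\big\|_w,\\
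Z_t=1+\sup\nolimits_z(\|Y_t(z)\|_w+\epsilon)^{-1}.
\end{gather*}
By (A2), $\E A_t^p<\infty$ and $K_t=\cO(1)$. By (A3) and the inverse moment bound in the proof of Proposition~\ref{prop:mono}, $Z_t=\cO(1)$. Equations~\ref{eq:der} and~\ref{eq:lip} bound $\nabla U_t$ and its Lipschitz constant by $CZ_t^2K_t^2$. Hence $\phi_i$ is bounded and has a bounded Lipschitz gradient.

Replace all $\xi_l$ with $l<t$ by independent copies, and mark the resulting quantities with a tilde. For $j\ge0$, the same two equations bound $\sup_z(|U_{t+j}-\tilde U_{t+j}|+\|\nabla U_{t+j}-\nabla\tilde U_{t+j}\|)$ by
\[
C(Z_{t+j}+\tilde Z_{t+j})^2K_{t+j}\Big[\min\{1,\nu^{j/2}(A_{t-1}+\tilde A_{t-1})\}+\nu^{j/2}(K_{t-1}+\tilde K_{t-1})\Big].
\]
This decays geometrically in $j$ in every $L^q$, because $\min\{1,x\}^q\le x^p$ for $q\ge1$. Also, $\E[\tilde U_{t+j}(z)\mid\mathcal F_{t-1}]=\phi_i(z)$. Consequently, the random functions
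\[
W_t(z)=\sum_{j\ge0}\big(\E[U_{t+j}(z)\mid\mathcal F_{t-1}]-\phi_i(z)\big),\qquad M_t(z)=U_t(z)-\phi_i(z)+W_{t+1}(z)-W_t(z)
\]
have supremum norms and Lipschitz constants that are $\cO(1)$. For fixed $z$, the $M_t(z)$ are stationary martingale differences. Summing their definition over $t$ and using (A4) shows that the limit in Equation~\ref{eq:ks} exists, with $\sigma_i^2=\E M_t(0,\theta^*)^2$.

Let $z_t=(\partial_i\ell(\theta_t),\theta_t)$, which is $\mathcal F_{t-1}$-measurable, and let $\hat s_t=\|Y_t(z_t)\|_w$. For $k<t$, the gradient $g_{t-k,i}$ is the $k$-th entry of $Y_t(z_{t-k})$. Equation~\ref{eq:move} and the triangle inequality give
\[
|\sqrt{n_{t,i}}-\hat s_t|\le C\lambda_t\|(kK_{t-k})_k\|_w+\nu^{t/2}(C\sqrt t+A_0).
\]
Since $\hat s_t\le C\sqrt t+A_t$, including the bias correction gives $|s_{t,i}-\hat s_t|\le\cO(\lambda_t)+C\nu^{t/2}(A_0+A_t)$. Therefore
\[
|u_{t,i}-U_t(z_t)|\le\min\{2B,\ BZ_t|s_{t,i}-\hat s_t|\}=\cO(\lambda_t).
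\]

Now collect the coordinates into vectors, by setting
\[
\Phi_i(\theta)=\phi_i(\partial_i\ell(\theta),\theta),\qquad M_{t,i}=M_t(z_t),\qquad b_{t,i}=W_t(z_t)+\tau_tm_{t-1,i}.
\]
Then $M_t,b_t=\cO(1)$ and $\E[M_t\mid\mathcal F_{t-1}]=0$. Equation~\ref{eq:mom} yields $m_t=\Phi(\theta_t)+M_t+b_t-b_{t+1}+\cO(\lambda_t)$. Hence the $\mathcal F_{t-1}$-measurable point $y_t=\theta_t-\lambda_tb_t$ satisfies
\begin{equation}\label{eq:avg}
y_t-\theta_t=\cO(\lambda_t),\qquad\Delta_t:=y_{t+1}-y_t=-\lambda_t(\Phi(\theta_t)+M_t)+\cO(\lambda_t^2).
\end{equation}

The map $\Phi$ is bounded and Lipschitz. By Proposition~\ref{prop:mono}, $\partial_a\phi_i$ is positive everywhere. For $|a|\le1$ it is at least $\frac13\E[Z_0^{-2}(1+A_0+\epsilon)^{-3}]$, uniformly in $\theta$. So $\kappa_i(\theta):=\partial_a\phi_i(0,\theta)$ is Lipschitz and lies in $[c,C]$. Using (A4) and $\|\nabla\ell\|^2\le2L\ell$, we obtain
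\begin{equation}\label{eq:drift}
\langle\nabla\ell,\Phi\rangle\ge c\min\{\|\nabla\ell\|,\|\nabla\ell\|^2\},\qquad\|\Phi(\theta)-\kappa(\theta)\nabla\ell(\theta)\|\le C\ell(\theta).
\end{equation}

\paragraph{Step 2: stability.}
Call an event indexed by $T$ \emph{very likely} if it fails with probability $O(T^{-k})$ for every $k$. Put $\delta=T^{-1/40}$. We show that $\ell(\theta_T)\le3\delta$ is very likely.

By (A1), $\dist(\theta,\Theta^*)\le C(1+\ell(\theta))$ and $\ell(\theta)\le\|\nabla\ell(\theta)\|\dist(\theta,\Theta^*)$. On $\{\ell\ge\delta\}$ we therefore have $\|\nabla\ell\|\ge c\delta$ and $\langle\nabla\ell,\Phi\rangle\ge2c_1\delta\|\nabla\ell\|$, for a constant $c_1>0$.

Let $t^+=t+\lceil t^{1/4}\rceil$ and $\gamma_t=\sum_{t\le j<t^+}\lambda_j\asymp t^{-1/4}$. Burkholder's inequality states that martingale differences satisfy $\|\sum d_j\|_{L^q}^2\le C_q\sum\|d_j\|_{L^q}^2$ for $q\ge2$. It gives $\sum_{t\le j<t^+}\lambda_jM_j=\cO(t^{-3/8})$. Summing Equation~\ref{eq:avg} over the window, we find
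\[
\theta_{t^+}=\theta_t-\gamma_t(\Phi(\theta_t)+e_t),\qquad e_t=\cO(t^{-1/8}).
\]
Let $t_0=\lceil T^{1/4}\rceil$. Since $1/32>1/40$, Markov's inequality and a union bound make it very likely that $\|e_t\|\le c_1\delta$ for all $t\in[t_0,T]$. Work on this event with $T$ large, so that $\gamma_t=O(T^{-1/16})=o(\delta^2)$.

If $\ell(\theta_t)\ge\delta$, smoothness gives
\[
\ell(\theta_{t^+})\le\ell(\theta_t)-c_1\delta\gamma_t\|\nabla\ell(\theta_t)\|+C\gamma_t^2\le\ell(\theta_t)-c\delta^2\gamma_t .
\]
If $\ell(\theta_t)\le2\delta$, the loss changes by at most $C\gamma_t\le\delta$ during the window. Moreover, $\ell(\theta_{t_0})\le Ct_0=o(\delta^2\sqrt T)$. Along the grid $t_0,t_0^+,\dots$, the loss thus falls below $\delta$ by time $T$. Afterwards it is at most $2\delta$ on the grid and at most $3\delta$ between grid points. This proves the claim, and the Borel--Cantelli lemma gives the almost sure convergence.

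It follows that there are deterministic radii $\eta_t\downarrow0$, with $\eta_t\ge t^{-1/4}$, such that $\theta_t$ and $y_t$ very likely lie within $\eta_t$ of $\Theta^*$. In case (ii), we take $\eta_t=Ct^{-\alpha}$ with $\alpha=1/(40r)$. All variables below have $L^q$ norms polynomial in time. The complements of very likely events thus contribute less than any power of time to their expectations, and we absorb these contributions in the error terms.

\paragraph{Step 3: one-step estimates and additive noise.}
Put $\bar\ell_t=\E\ell(y_t)$ and $\|x\|_*^2=\sum_ix_i^2/\kappa_i(\theta^*)$. In both cases (i) and (ii), $\Delta_{t,i}/\lambda_t=-M_t(0,\theta^*)+\cO(\eta_t)$. Hence
\begin{equation}\label{eq:var}
\E\|\Delta_t\|_*^2=\lambda_t^2(\Lambda+o(1)).
\end{equation}
Let $x_t$ be $\mathcal F_{t-1}$-measurable, with $\|x_t\|\le C\eta_t$ very likely. Equations~\ref{eq:avg} and~\ref{eq:drift} give
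\begin{equation}\label{eq:step}
\E\langle x_t/\kappa(y_t),\Delta_t\rangle=-\lambda_t\E\langle x_t,\nabla\ell(y_t)\rangle+O\big(\eta_t\lambda_t(\bar\ell_t+\lambda_t)\big).
\end{equation}
Let $\Pi$ be the projection onto $\Theta^*$ in $\|\cdot\|_*$, and put $\Gamma_t=\E\langle y_t-\Pi y_t,\nabla\ell(y_t)\rangle\ge\bar\ell_t$. We will prove that
\begin{equation}\label{eq:goal}
\sum_{t\le T}\Gamma_t\le(\lambda\Lambda+o(1))\sqrt T,\quad\text{with equality if the minimizer is unique.}
\end{equation}

In case (i), $\kappa$ is constant. Put $V_t=\frac12\E\|y_t-\Pi y_t\|_*^2$, so that $V_t\to0$. Expanding $\|y_{t+1}-\Pi y_t\|_*^2$ and using Equations~\ref{eq:var} and~\ref{eq:step}, we get
\[
(1+o(1))\Gamma_t\le\frac{V_t-V_{t+1}}{\lambda_t}+\frac{\lambda_t}2(\Lambda+o(1)),
\]
with equality if the minimizer is unique. Summation by parts shows that $\sum_{t\le T}(V_t-V_{t+1})/\lambda_t=o(\sqrt T)$. This proves Equation~\ref{eq:goal} in case (i).

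\paragraph{Step 4: state-dependent noise.}
In case (ii), take $\theta^*=0$. The preconditioner $\kappa(y_t)$ now varies, and its variation must be controlled over whole blocks of time. Let $\mathrm P(\beta)$ be the statement
\[
\bar\ell_j\le Cj^{\beta-1/2},\qquad\E\|y_{j+n}-y_j\|^2\le Cnj^{\beta-1}\qquad(j\ge2,\ 1\le n\le j).
\]
Then $\mathrm P(1/2)$ holds, since $y_j=\cO(1)$ and $\E\|y_{j+n}-y_j\|^2\le C\min\{1,n^2/j\}$.

Assume $\mathrm P(\beta)$. For $v\in\{0,y_j\}$, define $\omega(y)=(1/\kappa(y)-1/\kappa(0))(y-v)$. Then
\begin{equation}\label{eq:expand}
\tfrac12\|y_{t+1}-v\|_*^2-\tfrac12\|y_t-v\|_*^2=\langle(y_t-v)/\kappa(y_t),\Delta_t\rangle-\langle\omega(y_t),\Delta_t\rangle+\tfrac12\|\Delta_t\|_*^2 .
\end{equation}
Very likely, all of $y_j,\dots,y_{2j}$ lie in the ball of radius $\eta_j$, and $\omega$ is $Cj^{-\alpha}$-Lipschitz on that ball.

We sum the middle term by bisection, an idea from Young integration \cite{young}. For an interval $I=[k,l)$, put
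\[
\Delta_I=y_l-y_k,\qquad\Omega(I)=\sum_{t\in I}\langle\omega(y_t)-\omega(y_k),\Delta_t\rangle .
\]
If $I$ is split at $k'$ into a left part $I'$ and a right part $I''$, then on the above event
\[
|\Omega(I)-\Omega(I')-\Omega(I'')|=|\langle\omega(y_{k'})-\omega(y_k),\Delta_{I''}\rangle|\le Cj^{-\alpha}\big(\|\Delta_{I'}\|^2+\|\Delta_{I''}\|^2\big).
\]
Bisect $[j,j+n)$ down to single points, on which $\Omega$ vanishes. There are $O(\ln j)$ levels, each consisting of disjoint intervals. So $\mathrm P(\beta)$ gives
\[
\E|\Omega([j,j+n))|\le Cnj^{\beta-\alpha-1}\ln j .
\]
The remaining term $\langle\omega(y_j),y_{j+n}-y_j\rangle$ is $\cO(\eta_j^3)$ for $v=0$ and is zero for $v=y_j$.

Sum Equation~\ref{eq:expand} over $[j,j+n)$ and apply Equations~\ref{eq:var} and~\ref{eq:step}. For $v=y_j$, use also $\langle y_t-y_j,\nabla\ell(y_t)\rangle\ge\ell(y_t)-\ell(y_j)$. Uniformly in $n\le j$, the two choices of $v$ give
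\begin{align}
\sum_{t=j}^{j+n-1}\lambda_t\Big(\Gamma_t-\frac{\Lambda\lambda_t}2\Big)&=o(1)+O(j^{\beta-\alpha}\ln j),\label{eq:top}\\
\tfrac12\E\|y_{j+n}-y_j\|_*^2+\sum_{t=j}^{j+n-1}\lambda_t(\bar\ell_t-\bar\ell_j)&\le C\frac nj\big(1+j^{\beta-\alpha}\ln j\big).\label{eq:local}
\end{align}

Suppose that $\beta\ge\alpha$. We improve $\beta$ using the suffix averages of Ref.~\cite{shamir}. For $j_0=\lfloor T/2\rfloor+1\le j\le T$, put
\[
F_j=\frac{\sum_{t=j}^T\lambda_t\bar\ell_t}{\sum_{t=j}^T\lambda_t},\qquad E_T=T^{\beta-\alpha-1/2}\ln T .
\]
Equation~\ref{eq:top} gives $F_{j_0}\le CE_T$, and Equation~\ref{eq:local} gives $F_j-\bar\ell_j\le CE_T$. For $j<T$, it follows that
\[
F_{j+1}-F_j=\frac{\lambda_j(F_j-\bar\ell_j)}{\sum_{t=j+1}^T\lambda_t}\le\frac{CE_T}{T-j}.
\]
Hence $\bar\ell_T=F_T\le CT^{\beta-\alpha-1/2}\ln^2T$. Inserting this bound into Equation~\ref{eq:local} and using $\bar\ell_t\ge0$ gives $\E\|y_{j+n}-y_j\|^2\le Cnj^{\beta-\alpha-1}\ln^2j$. Thus $\mathrm P(\beta-\alpha/2)$ holds.

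After finitely many repetitions, $\mathrm P(\beta)$ holds for some $\beta<\alpha$, and the right side of Equation~\ref{eq:top} is $o(1)$. Abel's inequality with weights $1/\lambda_t$ then gives $\sum_{t=j}^{j+n-1}(\Gamma_t-\Lambda\lambda_t/2)=o(\sqrt j)$, uniformly in $n\le j$. Summing over dyadic blocks proves Equation~\ref{eq:goal} in case (ii).

\paragraph{Step 5: returning to the iterates.}
On the $\eta_t$-neighborhood of $\Theta^*$, the loss is $C\eta_t$-Lipschitz. If the minimizer is unique, so is $\langle\nabla\ell(\theta),\theta-\theta^*\rangle$. Replacing $y_t$ by $\theta_t$ therefore changes the corresponding sums by $O(\sum_{t\le T}\eta_t\lambda_t)=o(\sqrt T)$. Equation~\ref{eq:goal} now yields Equations~\ref{eq:main} and~\ref{eq:lin}.

Finally, a positive definite Hessian gives $\langle\nabla\ell(\theta),\theta-\theta^*\rangle=(2+o(1))\ell(\theta)$ as $\theta\to\theta^*$. Together with Step 2 and Equation~\ref{eq:lin}, this proves the last assertion.\qed

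\end{document}
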